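# Convergent Tie-Breaking Rules without Uniqueness, and Their Optimal Almost Sure Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tie-breaking rule chooses a point from each term of a sequence of non-empty compact sets, knowing only the terms produced so far. Schochetman and Smith characterized Hausdorff convergence in a compact metric space by the convergence of nearest-point selections whose reference point has a unique best approximation in the limit set. We remove the uniqueness requirement by letting the reference point move among earlier choices. The resulting rule converges for every convergent sequence of sets in every complete metric space. In a compact space, its convergence for all initial reference points and scales is equivalent to convergence of the sets.

We also determine the attainable rates. Let $e_n$ be the largest distance from the limit set to a term of index at least $n$, and let $\varphi$ be a concave modulus. Randomized rules can guarantee error $O(\varphi(e_n))$ almost surely, for each fixed convergent sequence in every complete metric space, if and only if

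$$\int_0^1\frac{dt}{\varphi(t)\log(2+\varphi(t)/t)}<\infty .$$

Necessity holds already in the plane. With a different choice of parameters, our rule has error $O(e_n)$ in probability. No rate at all can be guaranteed by deterministic rules in the plane, or by random selections without memory in infinite-dimensional Hilbert space.

## 1. Introduction

Let $(X,d)$ be a complete metric space, and let $\mathscr K(X)$ be the space of its non-empty compact subsets with the Hausdorff metric $D$. Following Schochetman and Smith [14], we call a sequence $A=\{A_n\}$ in $\mathscr K(X)$ an *algorithm*. One thinks of $A_n$ as the solution set of the $n$th approximation to a problem. When $A_n\to A_\infty$, we wish to choose points $x_n\in A_n$, each before $A_{n+1}$ is known, which converge to a point of $A_\infty$.

The main theorem of [14] (Theorem 3.4 there) concerns compact $X$ and a set $K\supseteq\limsup A_n$. Let $s_p(L)$ denote a point of $L$ nearest to $p$, and let $U(K)$ be the set of points with a unique nearest point in $K$. The theorem says that $A_n\to K$ if and only if $s_p(A_n)\to s_p(K)$ for all $p\in U(K)$. Equivalently, one may use the minimizers of continuous functions having a unique minimizer on $K$, or the selections which are continuous at $K$.

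Each of these conditions refers to the unknown limit. If $X$ is a square with the maximum norm and $K$ is one of its sides, then $U(K)=K$, so a suitable reference point is already a solution. A better selection cannot cure this: one which works for all convergent algorithms is continuous, and a compact space with a continuous selection is orderable [11]. The theorem also gives no rate of convergence.

We therefore ask two questions. Does one rule work for all convergent algorithms? If so, how much of the speed of the algorithm can it retain? We measure this speed by

$$e_n=\sup_{m\ge n}D(A_m,A_\infty),$$

which the rule is not told. Our rule uses nearest points, but takes its reference points from among its own earlier choices. It always converges, and it gives a version of the equivalence in [14] with no uniqueness, continuity or $\limsup$ hypothesis (Theorem 3.4). When randomized, it attains almost surely any prescribed modulus passing the integral test above (Theorem 3.5). In the plane no rule attains any other modulus (Theorem 4.2). For example, the rate

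$$e_n\log(1/e_n)\,\bigl(\log\log(1/e_n)\bigr)^{c}$$

is attainable in every complete metric space for each $c>0$, and is unattainable in the plane for $c=0$. The constants in our upper bounds do not depend on $X$.

Earlier results of this kind rely on geometry or on the particular sequence. Uniqueness points are residual in uniformly convex Banach spaces [15]. Topalova and Zlateva [16] make the minimizers of suitably convergent functions on a complete metric space converge by a generic perturbation. The admissible perturbations depend on the sequence, and no rate is given. Nearest points have Hölder exponent $1/2$ with respect to $D$ for bounded convex sets in Hilbert space [8]. Chazal, Cohen-Steiner and Mérigot [6] proved the same exponent for arbitrary compact sets in $\mathbb R^m$, on average over the reference point, and showed that it is sharp. Our rule attains every exponent below $1$, in the mean as well when $X$ is bounded. For convex sets in $\mathbb R^m$ the Steiner point is Lipschitz, and so does better than our almost sure rate, but its constant grows with $m$ [12].

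Several ingredients of the construction are known. Successive nearest points select from set-valued paths of finite length [9]. Nearest points are propagated along a tree of clusters in [10], where the whole family of sets is given in advance. Revising an approximation finitely often at each precision is a standard device of computable analysis [5, 18]. It is the idea behind convergence without a rate, and we do not claim it as new. Random cuts at many scales come from probabilistic tree embeddings [1], whose online versions lose factors depending on the dimension or the number of points, and on the aspect ratio [2, 3]. Our contribution is a combination of these devices which is free of such losses, together with the matching lower bound.

Section 2 fixes terminology and converts the integral test into a series. Section 3 constructs the rule and proves the equivalence and the rates. Section 4 shows that the integral test is sharp, and that both randomization and memory are needed. Section 5 treats systems of inequalities, infinite horizon optimization, and problems with approximate data.

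## 2. Preliminaries

Throughout, $X$ is complete. Then $\mathscr K(X)$ is complete, and

$$D(K,L)=\sup_{p\in X}|d(p,K)-d(p,L)|.$$

A *selection* is a map $s:\mathscr K(X)\to X$ with $s(K)\in K$. It is an *$f$-selection* if $s(K)$ always minimizes $f$ on $K$. For each $p\in X$, fix a $d(p,\cdot)$-selection $s_p$. Then

$$d(p,s_p(L))\le D(K,L)\qquad\text{whenever }p\in K. \tag{2.1}$$

A *deterministic rule* assigns a point $x_n\in A_n$ to each finite string $(A_1,\dots,A_n)$ in $\mathscr K(X)$. A *randomized rule* is a family of deterministic rules indexed by a probability space, such that the point assigned to each fixed string is measurable. Algorithms are always fixed independently of this randomness.

A *modulus* is a continuous non-decreasing function $\varphi$ on $[0,\infty)$ which vanishes exactly at $0$ and for which $\varphi(t)/t$ is non-increasing. This includes the concave moduli, and it implies that $\varphi(\lambda t)\le\lambda\varphi(t)$ for $\lambda\ge1$. A rule *has rate $\varphi$* on a convergent algorithm if its points converge to some $x_\infty$ and $d(x_n,x_\infty)=O(\varphi(e_n))$. The implied constant may depend on the algorithm and on the random outcome. Put

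$$I(\varphi)=\int_0^1\frac{dt}{\varphi(t)\log(2+\varphi(t)/t)} .$$

Multiplying $\varphi$ by a positive constant does not affect the finiteness of $I(\varphi)$.

A *scale* is a sequence $r_0,r_1,\dots$ of positive numbers with $r_{k+1}\le r_k/2$. The *$\varphi$-scale* starting at $r_0>0$ is defined by

$$m_k=\min\{m\in\mathbb Z:\ m\ge2,\ \varphi(r_k/m)\le r_k\},\qquad r_{k+1}=r_k/m_k .$$

**Lemma 2.1.** *For every modulus $\varphi$ and every $r_0>0$, the sequence $\{m_k\}$ is non-decreasing, and $I(\varphi)<\infty$ if and only if $\sum 1/m_k<\infty$. In that case $r_k\le2\varphi(r_{k+1})$ for all large $k$.*

*Proof.* Let $g(t)=\varphi(t)/t$. The condition defining $m_k$ reads $g(r_k/m)\le m$. Since $g$ is non-increasing, $m_k\le m_{k+1}$. If $g$ is bounded, then so is $\{m_k\}$, and both the integral and the series diverge.

Suppose that $g$ is unbounded. Then $m_k\ge g(r_{k+1})\to\infty$. For large $k$, minimality of $m_k$ gives

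$$r_k<\varphi\bigl(r_k/(m_k-1)\bigr)\le\varphi(2r_{k+1})\le2\varphi(r_{k+1}),$$

so that $m_k/2\le g(r_{k+1})\le m_k$.

Let $I_k$ be the integral of $1/(t\,g(t)\log(2+g(t)))$ over $[r_{k+1},r_k]$. On this interval $g\le m_k$, and hence

$$I_k\ge\frac{\log m_k}{m_k\log(2+m_k)}\ge\frac1{2m_k}.$$

For large $k$ we also have, on the same interval, $g(t)\ge b:=m_{k-1}/2\ge1$ and $g(t)\ge\varphi(r_{k+1})/t\ge r_k/(2t)$. Substituting $u=r_k/(2t)$, we obtain

$$I_k\le\frac1{\log(2+b)}\int_{1/2}^\infty\frac{du}{u\max(b,u)}=\frac{1+\log 2b}{b\log(2+b)}\le\frac6{m_{k-1}} .$$

Summation over $k$ completes the proof. ∎

## 3. Rule Convergence Results

The rule depends on a selection $s$, a scale $\{r_k\}$, and independent random numbers $\xi_0,\xi_1,\dots$, each uniform on $[0,1)$. Given an algorithm $A$, write $D_{mn}=D(A_m,A_n)$, and let

$$T=\{1\}\cup\{n\ge2:A_n\ne A_{n-1}\}.$$

If $S$ is a set of indices containing $1$, let $S[n]$ be its largest element not exceeding $n$. Let $\ell_S(n)$ be the sum of $D_{ab}$ over all pairs $a<b$ of consecutive elements of $S\cap[1,n]$.

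We shall thin such sets in two ways. Both retain the index $1$.

* *Sampling at level $k$* retains an element $n>1$ of $S$ if the interval $(\ell_S(n-1),\ell_S(n)]$ meets $r_k(\xi_k+\mathbb Z)$.
* *Spacing at level $k$* runs through $S$ in increasing order and retains $n>1$ if $D_{an}>r_k$, where $a$ is the last index retained before $n$.

We define sets

$$S_0\subseteq F_0\subseteq S_1\subseteq F_1\subseteq\cdots\subseteq T$$

so that $F_k$ is obtained from $S_{k+1}$ by sampling at level $k$, and $S_k$ is obtained from $F_k$ by spacing at level $k$.

To start this downward recursion, fix $N$ and choose $h$ with $r_h<D_{n-1,n}$ for all $n\in T\cap[2,N]$. At levels $k\ge h$, both operations leave $T\cap[1,N]$ unchanged. On $[1,N]$, put $S_k=F_k=T$ for $k\ge h$, and apply the recursion for $k<h$. The result does not depend on $h$. It is also consistent as $N$ varies, because each operation decides about $n$ from indices up to $n$.

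Thus the sets are well defined and their union is $T$. Membership of $n$ is determined by $A_1,\dots,A_n$ and finitely many $\xi_j$. Moreover, $S_k$ and $F_k$ depend only on those $\xi_j$ with $j\ge k$.

With the convention $F_{-1}=S_0$, the rule is

$$x_n=\begin{cases}
s(A_n), & n\in S_0,\\
s_p(A_n)\ \text{ with } p=x_{S_k[n-1]}, & n\in F_k\setminus F_{k-1},\ k\ge0,\\
x_{n-1}, & n\notin T.
\end{cases}\tag{3.1}$$

Informally, spacing ensures that each level eventually comes to rest. Sampling limits the drift of a chain of nearest points, and it makes a large correction unlikely at any given moment.

**Lemma 3.1.** *For all $n$ and $k$, the index $a=S_k[n]$ satisfies $d(x_a,x_n)\le4r_k$ and $D_{an}\le4r_k$.*

*Proof.* Let $b=F_k[n]$ and $c=S_{k+1}[n]$, so that $a\le b\le c$. If $b\ne a$, then $b\in F_k\setminus S_k\subseteq F_k\setminus F_{k-1}$ and $S_k[b-1]=a$. Spacing rejected $b$, so (2.1) and (3.1) give

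$$d(x_a,x_b)\le D_{ab}\le r_k .$$

Every element of $S_{k+1}\cap(b,c]$ belongs to $F_{k+1}\setminus F_k$. Its point is therefore a nearest point to the point of its predecessor in $S_{k+1}$. Hence $d(x_b,x_c)$ and $D_{bc}$ are both at most $\ell(c)-\ell(b)$, where $\ell=\ell_{S_{k+1}}$. Sampling rejected all these elements, so $(\ell(b),\ell(c)]$ misses $r_k(\xi_k+\mathbb Z)$ and has length less than $r_k$.

Passing from $S_k[n]$ to $S_{k+1}[n]$ thus moves both the set and the point by at most $2r_k$. For large $j$ we have $S_j[n]=T[n]$, and at this index the set is $A_n$ and the point is $x_n$. Finally, $\sum_{j\ge k}2r_j\le4r_k$. ∎

**Lemma 3.2.** *Suppose $A_n\to A_\infty$. If $2e_n\le r_k$, then $S_k$ has at most one element greater than $n$. For all values of the $\xi_j$, the points $x_n$ converge to some $x_\infty\in A_\infty$.*

*Proof.* Consecutive elements $a<b$ of $S_k$ satisfy $D_{ab}>r_k$, whereas $D_{ab}\le2e_n$ for $a,b\ge n$. This proves the first assertion, and shows that every $S_k$ is finite. By Lemma 3.1, all $x_n$ with $n\ge\max S_k$ lie within $4r_k$ of one point. So $\{x_n\}$ is Cauchy. Its limit lies in $A_\infty$, since $d(x_n,A_\infty)\le e_n$. ∎

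The next estimate is the source of all our rates.

**Lemma 3.3.** *Suppose $A_n\to A_\infty$, $2e_n\le r_k$ and $1\le j\le k$. Then*

$$\mathbb P\Bigl(\sup_{m\ge n}d(x_m,x_\infty)>13r_j\Bigr)\le\prod_{i=j}^k\frac{5r_i}{r_{i-1}} .$$

*Proof.* Let $E_i$ be the event that $F_i$ has an element greater than $n$. Fix $1\le i\le k$ and condition on $(\xi_l)_{l\ge i}$. This determines $S_i$ and $E_i$. By Lemma 3.2, $S_i$ has at most one element $b>n$. If it has none, then $E_{i-1}$ fails.

If $b$ exists, then $E_i$ holds and the predecessor of $b$ in $S_i$ is $a=S_i[n]$. By Lemma 3.1,

$$D_{ab}\le D_{an}+D_{nb}\le5r_i .$$

In this case $E_{i-1}$ occurs exactly when a given interval of length $D_{ab}$ meets $r_{i-1}(\xi_{i-1}+\mathbb Z)$. This has conditional probability at most $5r_i/r_{i-1}$. Consequently $\mathbb P(E_{i-1})\le(5r_i/r_{i-1})\,\mathbb P(E_i)$, and $\mathbb P(E_{j-1})$ is at most the stated product.

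Now suppose that $E_{j-1}$ fails, and take $a$ and $b$ as above with $i=j$. If $b$ exists, then $b\in F_j\setminus F_{j-1}$, so $d(x_a,x_b)\le D_{ab}\le5r_j$. By Lemma 3.1, each $x_m$ with $m\ge n$ lies within $4r_j$ of $x_a$ or of $x_b$ (of $x_a$, if $b$ does not exist). Hence $\{x_m:m\ge n\}$ has diameter at most $13r_j$. ∎

We come to the main results. The first is the counterpart of [14, Theorem 3.4]. For continuous $f$ on a compact space, write $w_f(t)=\max\{|f(x)-f(y)|:d(x,y)\le t\}$.

**Theorem 3.4.** *Let $X$ be compact, let $A$ be an algorithm, and fix any values of the $\xi_k$. The following are equivalent:*

(i) *$A$ converges in $\mathscr K(X)$.*

(ii) *The points (3.1) converge for every scale and for $s=s_p$, for every $p\in X$.*

(iii) *The points (3.1) converge for every scale and every $f$-selection $s$, for every continuous $f:X\to\mathbb R$.*

(iv) *The points (3.1) converge for every scale and every selection $s$.*

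*When these hold, the limit $x_\infty$ belongs to $A_\infty$. In cases (ii) and (iii), respectively, it satisfies*

$$d(p,x_\infty)\le d(p,A_\infty)+8r_0,\qquad f(x_\infty)\le\min_{A_\infty}f+2w_f(4r_0).$$

*Proof.* Lemma 3.2 shows that (i) implies (iv) and that $x_\infty\in A_\infty$. Clearly (iv) implies (iii), and (iii) implies (ii).

Let $s$ be an $f$-selection and $a=S_0[n]$. Then $x_a$ minimizes $f$ on $A_a$. Both parts of Lemma 3.1 together give

$$\min_{A_n}f\le f(x_n)\le\min_{A_a}f+w_f(4r_0)\le\min_{A_n}f+2w_f(4r_0). \tag{3.2}$$

Under (i), letting $n\to\infty$ yields the two bounds on the limit.

Finally, assume (ii) and apply (3.2) to $f=d(p,\cdot)$. The upper and lower limits of $d(p,A_n)$ differ by at most $8r_0$. Since $r_0$ is arbitrary, $d(p,A_n)$ converges for each $p$. The functions $d(\cdot,A_n)$ are $1$-Lipschitz on a compact space, so they converge uniformly. Hence $A$ is Cauchy in $\mathscr K(X)$, which gives (i). ∎

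The second result requires only completeness of $X$.

**Theorem 3.5.** *Let $s$ be any selection and let $r_0>0$.*

(i) *Let $\varphi$ be a modulus with $I(\varphi)<\infty$, and use the $\varphi$-scale starting at $r_0$. For every convergent algorithm, almost surely,*

$$d(x_n,x_\infty)\le52\,\varphi(e_n)\qquad\text{for all large }n.$$

(ii) *Let $0<\alpha<1$ and $q=5^{1/(1-\alpha)}$, and use the scale $r_k=r_0q^{-k}$. For every convergent algorithm, every $n$ and every $0<t\le r_0$,*

$$\mathbb P\Bigl(\sup_{m\ge n}d(x_m,x_\infty)>t\Bigr)\le\Bigl(\frac{26\,q\,e_n}{t}\Bigr)^{\alpha}.$$

*In particular, with this scale $d(x_n,x_\infty)=O(e_n)$ in probability.*

*Proof.* If $e_n=0$, then the sets and the points are constant from the index $n$ on. We may therefore assume $e_n>0$.

(i) Let $n_k$ be the first $n$ with $2e_n\le r_k$. By Lemma 3.3 with $j=k$, the event

$$\sup_{m\ge n_k}d(x_m,x_\infty)>13r_k$$

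has probability at most $5/m_{k-1}$. By Lemma 2.1 and the Borel–Cantelli lemma, almost surely only finitely many of these events occur.

For large $n$, define $k$ by $r_{k+1}<2e_n\le r_k$. Then $n\ge n_k$, and $k\to\infty$ with $n$. So for all large $n$, using Lemma 2.1 again,

$$d(x_n,x_\infty)\le13r_k\le26\varphi(r_{k+1})\le26\varphi(2e_n)\le52\varphi(e_n).$$

(ii) Let $j$ be the least index with $13r_j\le t$. Then $j\ge1$ and $r_{j-1}>t/13$. If $2e_n>r_j$, the asserted bound exceeds $1$. Otherwise let $k\ge j$ be the largest index with $2e_n\le r_k$, so that $r_k<2qe_n$. Since $5/q=q^{-\alpha}$, the product in Lemma 3.3 equals $(r_k/r_{j-1})^\alpha$, which is at most $(26qe_n/t)^\alpha$. ∎

**Corollary 3.6.** *If $\operatorname{diam}X\le r_0$, then the rule of Theorem 3.5(ii) satisfies, for every convergent algorithm and every $n$,*

$$\mathbb E\,d(x_n,x_\infty)\le\frac{(26q)^\alpha\, r_0^{1-\alpha}}{1-\alpha}\;e_n^{\alpha}.$$

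*Proof.* Integrate the tail bound over $0<t\le r_0$. ∎

*Remarks.* (1) Algorithms consisting of singletons show that the order $e_n$ in Theorem 3.5(ii) cannot be lowered.

(2) Let $\varphi_c(t)=t\log(1/t)(\log\log(1/t))^c$ for small $t>0$, with $c\ge0$, and continue it as a constant. Then $\log(2+\varphi_c(t)/t)\sim\log\log(1/t)$ as $t\to0$. Hence $I(\varphi_c)<\infty$ exactly when $c>0$.

Two examples clarify the relation with fixed reference points.

**Example 3.7.** A fixed reference point loses a square root even for convex sets in the plane. Let $A_\infty=\{1\}\times[0,1]$ and $p=(0,0)$. Let $A_n$ be the convex hull of $A_\infty$ and $(1-\epsilon_n,\sqrt{\epsilon_n})$, where $1>\epsilon_n\downarrow0$. Then $e_n=\epsilon_n$ and $s_p(A_n)=(1,\sqrt{\epsilon_n})/(1+\epsilon_n)$. The distance from this point to its limit is $\sqrt{e_n/(1+e_n)}$.

**Example 3.8.** The limit in Theorem 3.4 is nearest to $p$ only up to the prescribed tolerance $8r_0$. No rule can dispense with such a tolerance.

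Suppose that a randomized rule on $[-2,2]$ converges almost surely, for every convergent algorithm, to a point of the limit set nearest to $0$. Let $L_k=\{-1,\,1+(-2)^{-k}\}$. Form an algorithm by presenting $L_1,L_2,\dots$ in turn. Repeat $L_k$ until the latest choice is the point of $L_k$ nearest to $0$ with probability at least $1-2^{-k}$. This takes finitely many steps, because repeating $L_k$ forever would give a convergent algorithm. The resulting algorithm converges to $\{-1,1\}$. By the Borel–Cantelli lemma, the choices almost surely change sign infinitely often, a contradiction.

## 4. Optimality Results

We identify the plane with $\mathbb C$ and write $\zeta(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Recall that

$$4|\theta|\le|\zeta(\theta)-1|\le2\pi|\theta|\qquad(|\theta|\le\tfrac12).\tag{4.1}$$

Our examples consist of slowly turning regular polygons. A point which follows a vertex travels far although the set hardly changes, so a good rule must sometimes jump between vertices. We stop the rotation at a random moment and hope to catch it doing so. Obstructions to selection from subsets of a circle also appear in [7], for Hölder multifunctions.

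Let $R>0$, let $M,N\ge2$ be integers, and put $\rho=R/M$ and $\delta=\rho/N$. Let $B\subset\mathbb C$ be a non-empty finite set whose points are at least $4R$ apart. For $0\le j\le MN$, define

$$P_j=\Bigl\{z+R\,\zeta\Bigl(\frac lM+\frac j{MN}\Bigr):\ z\in B,\ l\in\mathbb Z\Bigr\}.$$

The circles of radius $R$ about the points of $B$ are at least $2R$ apart. By (4.1), distinct points of $P_j$ are at least $4\rho$ apart. Since $P_j$ has period $N$ in $j$, we also have

$$D(P_j,B)\le R,\qquad D(P_i,P_j)\le\min(\pi\rho,\ 2\pi\delta|i-j|).\tag{4.2}$$

Given points $y_j\in P_j$, call an index $J\in\{1,\dots,MN\}$ *calm* if

$$|y_J-y_i|\le\min(R,(J-i)\rho)\qquad\text{for all }0\le i<J.$$

**Lemma 4.1.** *For every choice of the $y_j$, at least $M/2$ of the indices $1,\dots,MN$ are not calm.*

*Proof.* Let $j_1<\dots<j_c$ be the calm indices, and put $j_0=0$ and $b=MN-c$. Each $y_{j_a}$ is within $R$ of $y_0$, so it lies on the same circle as $y_0$, with center $z$ say. By (4.1) we can write

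$$y_{j_a}=z+(y_0-z)\zeta(\theta_a),\qquad|\theta_a|\le\tfrac14,\quad\theta_0=0 .$$

Put $h_a=j_a-j_{a-1}$. Calmness of $j_a$ with (4.1), and the definition of $P_j$, give

$$|\theta_a-\theta_{a-1}|\le\frac{h_a}{4M},\qquad\theta_a-\theta_{a-1}\in\frac{h_a}{MN}+\frac1M\mathbb Z .$$

If $h_a=1$, these force $\theta_a-\theta_{a-1}=1/(MN)$, because $1/4+1/N<1$. If $h_a\ge2$, they give $\theta_a-\theta_{a-1}\ge-(h_a-1)/(2M)$.

Now $\sum_a(h_a-1)\le b$. In particular, at least $c-b=MN-2b$ of the $h_a$ equal $1$. Adding the increments, we find

$$\frac14\ge\theta_c\ge\frac{MN-2b}{MN}-\frac b{2M}\ge1-\frac{3b}{2M}.$$

Thus $b\ge M/2$. ∎

**Theorem 4.2.** *Let $X$ be the closed unit disk in the plane, and let $\varphi$ be a modulus.*

(i) *For every deterministic rule, there is a convergent algorithm of finite sets on which the rule does not have rate $\varphi$.*

(ii) *If $I(\varphi)=\infty$, then for every randomized rule there is a convergent algorithm of finite sets on which, with probability one, the rule does not have rate $\varphi$.*

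*Proof.* We use integers $M_k,N_k\ge2$ and numbers $\Lambda_k\to\infty$. Put $R_1=1/2$, $\rho_k=R_k/M_k$ and $R_{k+1}=\delta_k=\rho_k/N_k$. We require that

$$\Lambda_k\varphi(\rho_k)\le R_k,\qquad\Lambda_k\varphi(\delta_k)\le\rho_k.\tag{4.3}$$

For (i), take $\Lambda_k=k$ and choose $M_k$, then $N_k$, large enough.

For (ii) we require in addition that $\sum1/N_k=\infty$, and we choose the parameters in blocks $\Lambda=1,2,\dots$. In the block $\Lambda$, form the $\Lambda\varphi$-scale starting at the current radius. Use its ratios $(m_0,m_1),(m_2,m_3),\dots$ as the successive pairs $(M_k,N_k)$, with $\Lambda_k=\Lambda$. Then (4.3) holds. By Lemma 2.1 the ratios are non-decreasing and their reciprocals have infinite sum, so $\sum_l1/m_{2l+1}=\infty$. End the block once the sum of $1/N_k$ over it reaches $1$.

Each sequence of integers $J_k\in\{1,\dots,M_kN_k\}$ now determines an algorithm. Start with $B_1=\{0\}$. In stage $k$, form the sets $P_j$ from $B_k,R_k,M_k,N_k$, present $P_0,\dots,P_{J_k}$ in order, and put $B_{k+1}=P_{J_k}$. The points of $B_{k+1}$ are at least $4\rho_k\ge4R_{k+1}$ apart, so the construction can continue.

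Since $R_{k+1}\le R_k/4$, all the sets lie in $X$ and the algorithm converges. Its limit, and every set presented after stage $k$, is within Hausdorff distance $\sum_{l>k}R_l\le2\delta_k$ of $B_{k+1}$. If $P_i$ is presented at time $n$ in stage $k$ and $i<J_k$, it follows from (4.2) that

$$e_n\le9\min(\rho_k,(J_k-i)\delta_k).\tag{4.4}$$

Fix a deterministic rule. Given $J_1,\dots,J_{k-1}$, let $y_0,\dots,y_{M_kN_k}$ be the points it would choose if stage $k$ ran to its full length. Its actual choices are $y_0,\dots,y_{J_k}$. Call stage $k$ *bad* if $J_k$ is not calm. In a bad stage there is an $i<J_k$, presented at some time $n$, for which (4.3) and (4.4) give

$$|y_{J_k}-y_i|>\min(R_k,(J_k-i)\rho_k)\ge\Lambda_k\varphi\bigl(\min(\rho_k,(J_k-i)\delta_k)\bigr)\ge\tfrac19\Lambda_k\varphi(e_n).$$

Since $\{e_n\}$ is non-increasing, for every $x\in X$ one of the two times $m$ involved satisfies $|x_m-x|>\Lambda_k\varphi(e_m)/18$. So the rule does not have rate $\varphi$ if infinitely many stages are bad.

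By Lemma 4.1, the $J_k$ can be chosen successively so that every stage is bad. This proves (i).

For (ii) we use the averaging principle of [17]. Take the $J_k$ independent and uniform on their ranges. Whether stage $k$ is bad depends only on $J_1,\dots,J_k$. By Lemma 4.1, it is bad with conditional probability at least $1/(2N_k)$ given $J_1,\dots,J_{k-1}$. Since $\prod_{k\ge k_0}(1-1/(2N_k))=0$ for every $k_0$, almost surely infinitely many stages are bad.

This holds for each deterministic rule in the family making up a randomized rule. Badness of stage $k$ is jointly measurable in the rule's random outcome and the $J_l$, because $(J_1,\dots,J_k)$ takes finitely many values. By Fubini's theorem, some fixed sequence $\{J_k\}$ produces infinitely many bad stages with probability one. ∎

**Corollary 4.3.** *Let $X$ be a complete metric space containing a bi-Lipschitz copy of a planar disk, for example a Banach space of dimension at least two. Let $\varphi$ be a modulus. Then there is a randomized rule which has rate $\varphi$ almost surely on each convergent algorithm in $X$ if and only if $I(\varphi)<\infty$.*

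*Proof.* Sufficiency is Theorem 3.5(i). For necessity, restrict the rule to subsets of the copy of the disk. The property of having rate $\varphi$ is preserved by bi-Lipschitz maps, so Theorem 4.2(ii) applies. ∎

It remains to show that memory is needed. A *random selection* is a randomized rule of the form $x_n=s_\omega(A_n)$, where each $s_\omega$ is a selection.

**Theorem 4.4.** *For every modulus $\varphi$ there is a compact subset $X$ of a separable Hilbert space with the following property. For every random selection on $X$, there is a convergent algorithm on which, with probability one, it does not have rate $\varphi$.*

*Proof.* Put $a_1=1$. Choose positive integers $j_k$ successively, so large that $a_{k+1}=3a_k/\sqrt{j_k}$ satisfies

$$a_{k+1}\le a_k/4,\qquad k\varphi(a_{k+1})\le a_k .$$

Let $Q_k=\{\pm a_k/j_k\}^{j_k^2}\subset\mathbb R^{j_k^2}$. Its points have norm $a_k$. Call two of them *close* if they differ in at most $2j_k$ coordinates; their distance is then at most $a_{k+1}$. The set $X=\prod_k(Q_k\cup\{0\})$ is compact in the Hilbert sum of the spaces $\mathbb R^{j_k^2}$.

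A sequence of points $u_k\in Q_k$ determines an algorithm. In stage $k$, present in a fixed order the sets

$$K_k(v)=\{\pm u_1\}\times\dots\times\{\pm u_{k-1}\}\times\{\pm v\}\times\{0\}\times\{0\}\times\cdots$$

for all $v\in Q_k$ close to $u_k$. This algorithm converges to $\prod_k\{\pm u_k\}$, and throughout stage $k$ we have

$$e_n\le a_{k+1}+\sum_{l>k}a_l\le3a_{k+1}.$$

Fix a selection $s$ and the points $u_1,\dots,u_{k-1}$. Let $W$ be the set of $v\in Q_k$ for which the $k$th component of $s(K_k(v))$ equals $v$. Since $K_k(v)=K_k(-v)$, the set $W$ contains exactly half of $Q_k$.

Let $u_k$ be uniform on $Q_k$, and let $H$ be its Hamming distance from $W$. A function of $m$ independent variables which changes by at most $1$ when one variable changes has variance at most $m/4$ [4, Corollary 3.2]. With $H'$ an independent copy of $H$, and using $\mathbb P(H'=0)=1/2$, we get

$$j_k^2/4\ge\operatorname{Var}H=\tfrac12\,\mathbb E(H-H')^2\ge2j_k^2\,\mathbb P(H>2j_k).$$

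So $\mathbb P(H>2j_k)\le1/8$. The same argument applies to the complement of $W$.

Hence, with probability at least $3/4$, the point $u_k$ is close both to some $v\in W$ and to some $v'\notin W$. The two corresponding selected points have $k$th components $v$ and $-v'$. Their distance is therefore at least

$$\|v+v'\|\ge2a_k-2a_{k+1}\ge a_k\ge\tfrac13k\,\varphi(e_n)$$

for every time $n$ in stage $k$.

If the $u_k$ are independent and uniform, this happens almost surely in infinitely many stages, and then $s$ does not have rate $\varphi$. Fubini's theorem finishes the proof as in Theorem 4.2(ii). ∎

## 5. Applications

### 5.1. Systems of Inequalities

Let $X$ be a compact metric space and let $g_1,g_2,\dots$ be lower semicontinuous real functions on $X$. Let $K_N$ be the set where $g_1,\dots,g_N$ are all non-positive, and assume that $K_\infty=\bigcap_NK_N$ is non-empty. In [14, Theorem 4.2], solutions of the finite subsystems are made to converge when $X$ is a box in $\mathbb R^m$ and the $g_i$ are convex. Neither assumption is needed below.

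**Theorem 5.1.** *Let $p\in X$ and $\eta>0$, and let $\varphi$ be a modulus with $I(\varphi)<\infty$. Apply (3.1) to $\{K_N\}$ with $s=s_p$ and the $\varphi$-scale starting at $\eta/8$. Then the points $x_N\in K_N$ converge to a solution $x_\infty$ of the whole system, and $d(p,x_\infty)\le d(p,K_\infty)+\eta$. Almost surely,*

$$d(x_N,x_\infty)\le52\,\varphi\bigl(D(K_N,K_\infty)\bigr)\qquad\text{for all large }N.$$

*Proof.* The $K_N$ are compact and decreasing, so every neighborhood of $K_\infty$ contains all but finitely many of them. Hence $e_N=D(K_N,K_\infty)$ decreases to $0$. Apply Theorems 3.4 and 3.5(i). ∎

### 5.2. Infinite Horizon Optimization

Let the $j$th decision range over a compact metric space $(Y_j,d_j)$ of diameter at most $1$. Metrize the strategy space $\prod_jY_j$ by $\sum_j\beta^jd_j$, where $0<\beta<1$. Let $X_n^*$ and $X^*$ be the sets of optimal strategies for the horizon $n$ and for the infinite horizon. Assume that they are closed and non-empty.

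For finite decision sets, lexicographic tie-breaking converges whenever $X_n^*\to X^*$; see [13] and [14, Theorem 4.8]. The rule (3.1) also allows continuous decisions.

**Theorem 5.2.** *If $X_n^*\to X^*$, then the strategies $x_n\in X_n^*$ chosen by (3.1) converge to an infinite horizon optimum $x_\infty$. Suppose in addition that $D(X_n^*,X^*)=O(\gamma^n)$ for some $0<\gamma<1$, and let $c>0$. Then, with a $\varphi_c$-scale, almost surely*

$$d(x_n,x_\infty)=O\bigl(\gamma^n\,n\,(\log n)^c\bigr).$$

*Proof.* Convergence follows from Lemma 3.2. Under the additional hypothesis $e_n=O(\gamma^n)$, and Theorem 3.5(i) applies. ∎

The rule does not need to know $\gamma$.

### 5.3. Problems with Approximate Data

Hausdorff distances can be expensive to compute. When the solution set depends stably on the data of the problem, the rule can work with distances between data instead. Let $(\Theta,\sigma)$ be a metric space, and let $\Phi:\Theta\to\mathscr K(X)$ satisfy

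$$D(\Phi(\theta),\Phi(\theta'))\le\sigma(\theta,\theta').$$

Hölder dependence is included, on replacing the metric of $\Theta$ by a multiple of a power of it.

**Theorem 5.3.** *Let $\theta_n\to\theta_\infty$ and $A_n=\Phi(\theta_n)$. In the construction of Section 3, replace $D_{mn}$ by $\sigma(\theta_m,\theta_n)$, and replace $T$ by $\{1\}\cup\{n\ge2:\theta_n\ne\theta_{n-1}\}$. Then the points $x_n$ converge to a point of $\Phi(\theta_\infty)$, and the estimates of Theorem 3.5 hold with $e_n=\sup_{m\ge n}\sigma(\theta_m,\theta_\infty)$.*

*Proof.* The construction and Lemmas 3.1–3.3 use only the following facts. The numbers $D_{mn}$ form a pseudometric which dominates $D(A_m,A_n)$. The value $D_{n-1,n}$ is positive exactly when $n\in T$. Finally, $D_{lm}\le2e_n$ for $l,m\ge n$, and $D(A_n,A_\infty)\le e_n\to0$. All of these remain true with $A_\infty=\Phi(\theta_\infty)$, so the proofs apply unchanged. ∎
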